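\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Hilbert Ladders: Latent Spaces with Exact Distance Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the pairwise distance distribution of data in a metric space be reproduced \emph{exactly} by a latent distribution in $\ell_2$? BourGAN reproduces it approximately, and Aldous has asked which distributions occur in Hilbert space at all. We prove that a law with a density is the law of $\|Z-Z'\|$, for some i.i.d.\ vectors $Z,Z'\in\ell_2$, if and only if its support contains $0$. The conjecture that Aldous, Blanc and Curien made for general metric spaces therefore holds in Hilbert space. More generally, a law is realized whenever it charges a sequence of intervals descending to $0$ whose masses and gaps are at least $w_n$, with $\sum_n2^{-n}\log(1/w_n)<\infty$. This series condition is sharp. We also find an obstruction that general metric spaces do not have: in Hilbert space, a distance law with sufficiently thin support near $0$ must be singular everywhere. As a result, some compact metric space has an atomless distance law that no distribution in $\ell_2$ reproduces.
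\end{abstract}

\section{Introduction}
The distribution of the distance between two independent samples is a simple summary of the geometry of a dataset. It has been used to detect mode collapse in generative adversarial networks~\cite{gan,unrolled}. Xiao, Zhong and Zheng~\cite{bourgan} made it a design principle. Their method, BourGAN, builds a latent distribution in $\ell_2$ whose pairwise distances imitate those of data in an arbitrary metric space. For distances in a range $[\lambda,\Lambda]$, the two distributions of log-distances are within $O(\log\log\log(\Lambda/\lambda))$ in Wasserstein distance.

That error comes from Bourgain's embedding~\cite{bourgain}, which tries to preserve each individual distance. Matching only the distribution is a weaker demand, and it raises two questions. i) Does $\ell_2$ force any error at all? ii) If it does, which feature of the data is responsible? Both belong to a problem of Aldous~\cite{aldous}, who asked which laws arise as the distance between two i.i.d.\ points of a Hilbert space. We call such laws \emph{Hilbertian}.

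\paragraph{Technical contributions.}
We show that no error is needed for a very large class of data. Our sufficient condition, the existence of a \emph{ladder}, concerns only the behavior of the law near $0$ (Theorem~\ref{thm:main}). Away from $0$ the law is arbitrary. The condition holds for every law with a density and with $0$ in its support, which settles Aldous's problem for absolutely continuous laws. It also holds for the distance law of any data with a positive, finite correlation dimension.

We then show that the condition cannot be dropped. For a family of laws with atoms near $0$, the series that defines a ladder converges if and only if the law is Hilbertian (Theorem~\ref{thm:sharp}). Behind this is a rigidity of Hilbert space: the smallest distances constrain the fine structure of the largest ones. If the support is thin enough near $0$, then the entire law is singular (Theorem~\ref{thm:rigid}). When the small distances form a sparse sequence $r_n$, we find the exact threshold for this effect, namely the divergence of $\sum_n(4+2\sqrt3)^{-n}\log(1/r_n)$ (Theorem~\ref{thm:second}).

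\section{Related Work}
\paragraph{Metric embeddings.}
Every $m$-point metric space embeds in $\ell_2$ with distortion $O(\log m)$~\cite{bourgain}, and expanders require this much~\cite{llr}. The average distortion can be made constant~\cite{abn}. Separable ultrametric spaces embed isometrically~\cite{timan}, and this classical tree embedding is our starting point.

\paragraph{Realizing distance distributions.}
The closest work is that of Aldous, Blanc and Curien~\cite{abc}, who posed the problem for general complete separable metric spaces. They observed that $0$ must lie in the support, and that this is not sufficient. They realized every finitely supported law with an atom at $0$ on the leaves of a tree. Their leaves form an ultrametric space, so those laws are Hilbertian. They also obtained approximate results for continuous densities, and conjectured that every law with a density and with $0$ in its support is realized on some metric space. Th\"ale and Tuchel~\cite{tt} have recently realized atomless laws on general metric measure spaces. The opposite question, whether the distance law determines the space, is studied in~\cite{bk,mn}.

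\paragraph{Differences from prior constructions.}
In a general metric space, prescribed distances need only satisfy the triangle inequality. In $\ell_2$ all their Gram matrices must be positive semidefinite. To our knowledge, exact realization under this constraint was open for laws with a density. As in~\cite{abc}, we attach small, highly branching trees to a coarse skeleton. The new step is to fit the trees to the target law and then correct all distances at once, by a bounded change of the inner product. Example~\ref{ex:compact} shows that the Hilbert problem and the metric problem have different answers, even for atomless laws.

\section{Latent Spaces from Ladders}\label{sec:construction}
This section describes the construction. Section~\ref{sec:theory} states its guarantees and its limits.

\paragraph{Rationale and overview.}
Suppose every $x\in[0,1]$ could be given its own orthogonal direction. Then for any nondecreasing $f\ge0$ we could make the squared distance between $x\ne y$ equal to $f(\max(x,y))$, and any law could be obtained. A distribution on $\ell_2$ does not allow this. It has close pairs at every scale, and their distances must be paid for out of the mass that the target law places near $0$.

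We therefore group the points into clusters, each shaped like a tree whose levels use available small distances. On each cluster, $f$ has to be a bounded linear functional. If level $n$ has $Q_n$ nodes, it corrects the value of $f$ by about $1/Q_{n-1}$. With edges of squared length $w_n$, this costs about $Q_n/(w_nQ_{n-1}^2)$ in squared norm. We thus need $Q_n\lesssim w_nQ_{n-1}^2$, and this recursion has a growing solution exactly when $\sum_n2^{-n}\log(1/w_n)$ converges. A series of the same form appears in Brjuno's small divisor condition~\cite{brjuno}.

\subsection{Distance Laws and Ladders}
Logarithms are in base $2$, and Hilbert spaces are real and separable. A \emph{law} is a Borel probability measure on $[0,\infty)$. We write $|\nu|$ for the total mass of a measure, $\nu|_A$ for its restriction to $A$, and $|I|$ for the length of an interval. Singularity and absolute continuity refer to Lebesgue measure.

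\paragraph{Distance law.}
For a Borel probability measure $\mu$ on a separable metric space, $\theta_\mu$ denotes the law of the distance between two independent samples from $\mu$. A law is Hilbertian if it equals $\theta_\mu$ for some $\mu$ on $\ell_2$. The $(\lambda,\Lambda)$-LPDD of~\cite{bourgan} is the distribution of the logarithm of this distance, conditioned on the distance lying in $[\lambda,\Lambda]$.

\paragraph{Ladder.}
A \emph{ladder} for a law $\theta$ is a sequence of compact intervals $I_1,I_2,\dots\subset(0,\infty)$, called rungs, such that $I_{n+1}$ lies to the left of $I_n$, $\max I_n\to0$, and the weights
\begin{equation}\label{eq:ladder}
w_n=\min\{\theta(I_n),\ \dist(I_n,I_{n+1})\}>0
\qquad\text{satisfy}\qquad
\sum_{n\ge1}2^{-n}\log\frac1{w_n}<\infty .
\end{equation}
A rung may be a single point.

\emph{Remark.} Deleting finitely many initial rungs leaves a ladder. If $\theta$ has a ladder, then so does its image under $r\mapsto r^2$, because $a^2-b^2\ge(a-b)^2$ for $a\ge b\ge0$.

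\subsection{Preprocessing: Finding a Ladder}
The weights in~\eqref{eq:ladder} may decay doubly exponentially. A long stretch of good rungs therefore pays for a very large gap after it, and ladders are easy to find.

\begin{lemma}\label{lem:find}
A law $\theta$ has a ladder in each of the following cases.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is a nonzero measure $\theta'\le\theta|_{(0,\varepsilon)}$ with a H\"older continuous distribution function. This holds in particular if $0$ lies in the support of the absolutely continuous part of $\theta$.
\item[(b)] The correlation dimension $\lim_{r\to0}\log\theta((0,r])/\log r$ exists and lies in $(0,\infty)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:find}.

\subsection{Construction of a Cluster}
From here on, $\vartheta$ denotes the target law of the \emph{squared} distance. The next lemma is the main technical step. It builds a cluster on which a linear functional has any prescribed law, while the internal distances stay within a fixed multiple of $\vartheta$.

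\begin{lemma}\label{lem:cluster}
Let $\vartheta$ have a ladder and let $0<\rho\le1$. There is a constant $C=C(\vartheta,\rho)$ with the following property. For every law $\tau$ on $[0,1]$ there are a Hilbert space $H$, a Borel map $\psi:[0,1)\to H$ with totally bounded range, and a vector $a\in H$ with $\|a\|\le C$, such that for independent uniform $x,y\in[0,1)$:
\begin{enumerate}
\item[(i)] $\|\psi(x)\|^2=\rho$ always;
\item[(ii)] $\ip{a}{\psi(x)}$ has law $\tau$;
\item[(iii)] the law of $\|\psi(x)-\psi(y)\|^2$ is at most $C\,\vartheta|_{(0,\rho]}$.
\end{enumerate}
\end{lemma}
It is essential that $C$ does not depend on $\tau$. The proof is in Appendix~\ref{app:cluster}.

\subsection{Assembly}
The latent distribution is a countable mixture of such clusters, with a point mass at the origin if $\vartheta(\{0\})>0$. We place the clusters in order along the Wiener helix $t\mapsto\one_{(0,t]}\in L^2(0,\infty)$~\cite{kolmogorov}. The squared distance between points of different clusters depends only on the later point, and (ii) lets us prescribe its law. A cluster of mass $p$ spends at most $Cp^2\vartheta$ on internal pairs, so light clusters spend little in total. What they spend lies at smaller distances. We can therefore work from large distances to small ones and account for all the mass exactly.

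\section{Theoretical Analysis}\label{sec:theory}
We now state the main results. Their proofs are in Appendices~\ref{app:main}--\ref{app:rigid}.

\paragraph{Exact realization.}
\begin{theorem}\label{thm:main}
Every law $\theta$ with a ladder is Hilbertian. If $\theta$ has bounded support, the distribution on $\ell_2$ can be taken to have compact support.
\end{theorem}

A separable space is covered by countably many balls of any given radius, so $0\in\supp\theta_\mu$ for every $\mu$~\cite[Proposition~1]{abc}. Together with Lemma~\ref{lem:find}(a), this gives a complete answer for densities.

\begin{corollary}\label{cor:density}
A law with a density is Hilbertian if and only if its support contains $0$.
\end{corollary}

No regularity, positivity or moment assumption is placed on the density. The next corollary concerns the quantity that BourGAN controls.

\begin{corollary}\label{cor:lpdd}
Let $\mathcal X$ be any Borel probability measure on a separable metric space, and let $\lambda>0$. There is a distribution $\mathcal Z$ on $\ell_2$ such that $\theta_{\mathcal Z}$ and $\theta_{\mathcal X}$ agree on $[\lambda,\infty)$. In particular their $(\lambda,\Lambda)$-LPDDs, whenever defined, are equal.
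\end{corollary}
\begin{proof}
The measure $\theta_{\mathcal X}|_{[0,\lambda)}$ is nonzero. Replace it by a uniform measure on $(0,\lambda)$ of the same mass, and apply Lemma~\ref{lem:find}(a) and Theorem~\ref{thm:main}.
\end{proof}

\emph{Remark.} Unlike the latent space of~\cite{bourgan}, ours is infinite-dimensional and does not preserve individual distances. Corollary~\ref{cor:density} needs infinite dimension, since a covering argument gives $\theta_\mu([0,r])\ge c_\mu r^k$ for small $r$ when $\mu$ lives on $\mathbb R^k$.

\paragraph{Sharpness of the ladder condition.}
Call a positive sequence $(r_n)_{n\ge1}$ \emph{sparse} if $r_1<1/2$ and $r_{n+1}<r_n/2$ for all $n$.

\begin{theorem}\label{thm:sharp}
Let $(r_n)$ be sparse, and consider a law
\[
\theta=m_0\delta_0+\sum_{n\ge1}m_n\delta_{r_n}+\theta',
\]
where $m_n>0$ for all $n\ge0$, $\sum_n2^{-n}\log(1/m_n)<\infty$, and $\theta'$ is a nonzero absolutely continuous measure on $[1,\infty)$. Then $\theta$ is Hilbertian if and only if
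\[
\sum_{n\ge1}2^{-n}\log\frac1{r_n}<\infty .
\]
\end{theorem}
Thus the series in~\eqref{eq:ladder} reflects the geometry of $\ell_2$, and is not an artifact of our construction.

\paragraph{Small distances constrain large ones.}
The obstruction requires neither atoms nor a tree structure.

\begin{theorem}\label{thm:rigid}
There is a sequence $\omega_1,\omega_2,\ldots>0$ with the following property. Let $\theta$ be Hilbertian. Suppose that, for some $\varepsilon>0$ and infinitely many $s$, the set $\supp\theta\cap[0,\varepsilon]$ can be covered by $s$ intervals of length $\omega_s$. Then $\theta$ is singular on all of $[0,\infty)$.
\end{theorem}

The proof uses compactness and gives no rate. For sparse sequences we can determine the rate exactly.

\begin{theorem}\label{thm:second}
Let $(r_n)$ be sparse. There is a Hilbertian law that is carried by $\{0\}\cup\{r_n:n\ge1\}\cup[1,\infty)$ and is not singular if and only if
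\[
\sum_{n\ge1}(4+2\sqrt3)^{-n}\log\frac1{r_n}<\infty .
\]
\end{theorem}
The two bases differ for a simple reason. In Theorem~\ref{thm:sharp}, one endpoint of a pair may be an atom, and then the other endpoint must supply all the digits of the distance. In Theorem~\ref{thm:second}, the two endpoints can take turns.

\section{Examples}
\begin{example}[Distances do not count modes]
The distance law of a standard Gaussian in $\mathbb R^d$ has a ladder by Lemma~\ref{lem:find}. The distribution built in Appendix~\ref{app:main} has exactly this distance law. It consists of infinitely many clusters, each at positive distance from all the others. So even a perfect match of distance laws does not imply a match of mode structure.
\end{example}

\begin{example}[Both sides of the threshold]
Let $\log(1/r_n)=3n+2^n/n^p$ and
\[
\theta=\tfrac14\delta_0+\sum_{n\ge1}2^{-n-2}\delta_{r_n}+\tfrac12\,\mathrm{Unif}[1,2].
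\]
By Theorem~\ref{thm:sharp}, this law is Hilbertian for $p=2$ and is not Hilbertian for $p=1$.
\end{example}

\begin{example}[Data with no exact latent space]\label{ex:compact}
There is a compact metric probability space whose distance law is atomless and not Hilbertian. To build it, take a sparse sequence with $r_1=1/8$ and $4r_{n+1}\le\omega_{3^n}$. For $x\in\{0,1\}^{\mathbb N}$ let $U(x)=\sum_i2^{-i}x_i$. Split the digits into consecutive finite blocks, so long that agreement on the first $n$ blocks forces $|U(x)-U(x')|\le r_{n+1}$. Give $\Omega=\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$ the fair coin measure and the compact metric
\[
d\big((x,z),(x',z')\big)=\sum_{n\ge1}r_n\big(\one[x\ne x'\text{ on block }n]+\one[z_n\ne z_n']\big)\le\tfrac12 .
\]
Take two copies of $\Omega$ with equal mass. Let the distance from $(x,z)$ in the first copy to every point of the second be $1+r_1U(x)$. This is a metric because $r_1U$ is $1$-Lipschitz.

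Half of the distance law is uniform on $[1,1+r_1]$. The other half is atomless, because the independent summand $\sum_nr_n\one[z_n\ne z_n']$ is. The support of this second half is covered by $3^n$ intervals of length $4r_{n+1}$, for every $n$. By Theorem~\ref{thm:rigid}, the law is not Hilbertian.
\end{example}

\section{Conclusion}
A latent distribution in $\ell_2$ can reproduce the pairwise distance law of the data exactly whenever that law has a ladder. This covers every distance law with a density. Exact reproduction can fail when small distances are too scarce, and the series in the ladder condition cannot be weakened. We do not classify all Hilbertian laws. By Theorem~\ref{thm:second}, some nonsingular laws without a ladder are Hilbertian, so a full criterion must involve more than ladders. It is also open whether $\omega_s$ in Theorem~\ref{thm:rigid} can be taken doubly exponentially small in $s$.

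\appendix

\section{Proof of Lemma~\ref{lem:find}}\label{app:find}
\begin{proof}
(a) Choose intervals $[a_j,b_j]\subset(0,1)$ with $b_{j+1}\le a_j/2$, each carrying a nonzero measure $\theta_j\le\theta$ with a H\"older distribution function $G_j$. For $i\ge1$ pick $x_{j,i}\in[a_j,b_j]$ with $G_j(x_{j,i})=2^{-i}|\theta_j|$. By H\"older continuity, for fixed $j$ the differences $x_{j,i}-x_{j,i+1}$ decay at most exponentially in $i$. Hence there is $A_j\ge\log(2/a_j)$ such that the interval $I_{j,i}=[x_{j,2i},x_{j,2i-1}]$ has mass at least $2^{-A_ji}$, and is at distance at least $2^{-A_ji}$ from both $I_{j,i+1}$ and $[0,b_{j+1}]$.

Choose integers $0=N_1<N_2<\cdots$ with $2^{N_j}\ge2^jA_j$ for $j\ge2$. For $N_j<n\le N_{j+1}$ put $I_n=I_{j,n-N_j}$. The series in~\eqref{eq:ladder} is at most $\sum_j2^{-N_j}A_j\sum_ii2^{-i}<\infty$. For the last assertion of (a), truncating the density gives a measure with a Lipschitz distribution function.

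(b) Let the dimension be $\alpha$, and let $t_i=2^{-(4/3)^i}$. The interval $[t_{2n+1},t_{2n}]$ has mass at least $t_{2n}^{\alpha+o(1)}-t_{2n}^{4\alpha/3+o(1)}$. For large $n$, its distance to the next such interval is at least $t_{2n+1}/2$. After discarding finitely many of these intervals, we obtain rungs with $\log(1/w_n)=O((16/9)^n)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cluster}}\label{app:cluster}
Fix a ladder $(I_n)$ for $\vartheta$ inside $(0,\rho]$, with weights $w_n\le1$.

\paragraph{Parameters.}
Let $b_n$ be the least power of $2$ such that
\begin{equation}\label{eq:b}
w_nb_n\ge4^{n+3}\,((n+1)!)^2 .
\end{equation}
Then $S=\sum_n2^{-n}\log b_n$ is finite. Define
\[
Q_0=2^{\lceil3S\rceil+1},\qquad Q_n=\frac{Q_{n-1}^2}{b_n},\qquad K_n=\frac{Q_n}{Q_{n-1}}=\frac{Q_{n-1}}{b_n}.
\]
We have $\log Q_{n-1}\ge2^{n-1}(\log Q_0-S)\ge2^nS+1\ge\log b_n+1$. So $K_n\ge2$ is an integer, and
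\begin{equation}\label{eq:Q}
Q_n\ge Q_{n-1}\ge b_n,\qquad K_n^2/Q_n=1/b_n .
\end{equation}
None of these numbers depends on $\tau$.

\paragraph{The tree.}
We build nested finite partitions of $[0,1)$ into intervals that are closed on the left and open on the right. We call these intervals cells. Each cell $v$ of level $n$ carries a nondecreasing right-continuous function $h_v:v\to[0,1/Q_n]$. We maintain the following property:
\begin{itemize}
\item[$(*)$] A cell of level $n$ has length at most $Q_0/Q_n$. Each of the $n+1$ functions carried by the cell or by its ancestors oscillates by at most $1/Q_n$ on it.
\end{itemize}
The only cell of level $0$ is $o=[0,1)$, and $Q_0h_o$ is the quantile function of $\tau$. Given level $n-1$, we perform three steps.

\emph{Cutting.} Cut each cell $u$ of level $n-1$ at the $K_n-1$ points that divide it into equal parts. For each of the $n$ functions $h$ in $(*)$, cut it also at the points where $h$ first reaches $\inf_uh+i/Q_n$, for $1\le i<K_n$. The nonempty pieces are the children of $u$. There are at least $2$ and at most $(n+1)K_n$ of them.

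\emph{Choosing distances.} Partition $I_n$ into $Q_n$ intervals of length at most $1/Q_n$, called bins; some may be empty. We assign a bin $B_u$ to each cell $u$ of level $n-1$ so that
\begin{equation}\label{eq:capacity}
\sum_{u:\,B_u=B}|u|^2\le2Q_0^2\,\vartheta(B)\qquad\text{for every bin }B .
\end{equation}
This can be done greedily. The total demand is $\sum_u|u|^2\le Q_0/Q_{n-1}\le Q_0w_n$, while the total capacity is at least $2Q_0^2w_n$. At every moment, therefore, some bin has spare capacity at least
\[
\frac{Q_0^2w_n}{Q_n}=\frac{Q_0^2w_nb_n}{Q_{n-1}^2}\ge|u|^2 .
\]
Put $d_u=\inf B_u\in I_n$.

\emph{New functions.} For each child $v$ of $u$, let $h_v$ be the quantile function, rescaled to $v$, for which $d_u+h_v(x)$ has law $\vartheta(\cdot\mid B_u)$ when $x$ is uniform on $v$. Now $(*)$ holds at level $n$.

\paragraph{The intended distances.}
Cell lengths tend to $0$. So for $x>y$ there is a smallest cell $u$ containing both points. Let $v$ be the child of $u$ that contains $x$, and put
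\[
D(x,y)=D(y,x)=d_u+h_v(x).
\]
Let $E_v$ be the union of the siblings of $v$ that lie to its left. The pairs $x>y$ that lead to a given $v$ form the product set $v\times E_v$. On this set $D$ has conditional law $\vartheta(\cdot\mid B_u)$. By~\eqref{eq:capacity} and the disjointness of the rungs, the law of $D$ is at most
\begin{equation}\label{eq:dom}
\sum_u|u|^2\,\vartheta(\cdot\mid B_u)\le2Q_0^2\,\vartheta|_{(0,\rho]} .
\end{equation}
It remains to realize $D$ as a squared Hilbert distance.

\paragraph{The tree embedding.}
Take an orthonormal basis $(e_v)$ indexed by the cells. Put $s_o^2=\rho-d_o/2\ge\rho/2$. For a cell $v$ of level $n\ge1$ with parent $u$, put $s_v^2=(d_u-d_v)/2\ge w_n/2$. Let $\varphi(x)=\sum_{v\ni x}s_ve_v$. The sums telescope, and the rungs tend to $0$, so
\[
\|\varphi(x)\|^2=\rho,\qquad\|\varphi(x)-\varphi(y)\|^2=d_u ,
\]
where $u$ is the smallest cell containing $x\ne y$. The map $\varphi$ is a uniform limit of step functions. It is therefore Borel and has totally bounded range.

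Next we represent each $h_v$ by a vector. Fix $v$, of level $j$. Put $c_v=\inf_vh_v$. For a proper descendant $t$ of $v$ with parent $t'$, put $c_t=\inf_th_v-\inf_{t'}h_v$. Define $a_v=\sum_{t\subseteq v}(c_t/s_t)e_t$. If $t$ has level $n>j$, then $0\le c_t\le1/Q_{n-1}$ by $(*)$, and there are at most $(n+1)!\,Q_n/Q_j$ such cells. For $j\ge1$, \eqref{eq:b} and~\eqref{eq:Q} give
\begin{equation}\label{eq:a}
\|a_v\|^2\le\frac{2}{w_jQ_j^2}+\frac2{Q_j}\sum_{n>j}\frac{(n+1)!}{w_nb_n}\le\frac1{Q_j}.
\end{equation}
In the same way, $\|a_o\|^2\le2/(\rho Q_0^2)+1/Q_0$. For $v\ne o$, let $z_v=\sum_te_t/s_t$, where $t$ runs over the siblings to the left of $v$. Then $\|z_v\|^2\le2(j+1)K_j/w_j$, and
\begin{equation}\label{eq:functionals}
\ip{a_v}{\varphi(x)}=h_v(x)\one_v(x),\qquad\ip{z_v}{\varphi(x)}=\one_{E_v}(x).
\end{equation}

\paragraph{Changing the inner product.}
Consider the quadratic form
\[
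q(\xi)=\|\xi\|^2-\sum_{v\ne o}\ip{a_v}{\xi}\ip{z_v}{\xi}.
\]
Let $u$ be a cell of level $j-1$, and let $\xi_u$ be the projection of $\xi$ onto the coordinates of the proper descendants of $u$. The vectors $a_v$ of the children of $u$ have disjoint supports, and there are at most $(j+1)K_j$ children. By Cauchy--Schwarz and \eqref{eq:b}, \eqref{eq:Q}, \eqref{eq:a},
\begin{align*}
\sum_{v\text{ child of }u}|\ip{a_v}{\xi}\ip{z_v}{\xi}|
&\le\frac{(j+1)K_j}{\sqrt{Q_j}}\sqrt{\frac2{w_j}}\,\|\xi_u\|^2\\
&=(j+1)\sqrt{\frac{2}{w_jb_j}}\,\|\xi_u\|^2\le2^{-j-1}\|\xi_u\|^2 .
\end{align*}
Within one level, $\sum_u\|\xi_u\|^2\le\|\xi\|^2$. Summing over $j\ge1$ gives $\frac12\|\xi\|^2\le q(\xi)\le\frac32\|\xi\|^2$. Hence $\sqrt q$ is an equivalent Hilbert norm. Let $H$ be the space with this norm, and let $\psi=\varphi$.

The sets $v$ and $E_v$ are disjoint, so~\eqref{eq:functionals} gives $q(\varphi(x))=\rho$. This is (i). Now let $x>y$ and $\xi=\varphi(x)-\varphi(y)$. The product $\ip{a_v}{\xi}\ip{z_v}{\xi}$ vanishes unless $x\in v$ and $y\in E_v$, and in that case it equals $-h_v(x)$. Thus $q(\xi)=D(x,y)$, and (iii) follows from~\eqref{eq:dom}. Finally, the functional $Q_0\ip{a_o}{\cdot}$ takes the value $Q_0h_o(x)$ at $\varphi(x)$, and its norm on $H$ is at most $\sqrt{4/\rho+2Q_0}$. Let $a\in H$ represent it. This gives (ii), with $C=\max\{2Q_0^2,\sqrt{4/\rho+2Q_0}\}$. \qed

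\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\vartheta$ be the image of $\theta$ under $r\mapsto r^2$. It has a ladder. We construct a Borel map on $[0,1)$ whose squared distances have law $\vartheta$.

\paragraph{Bins and budgets.}
For each $j\in\mathbb Z$, set $\rho=\min(1,2^{j-2})$ and cut $(2^{j-1},2^j]$ into finitely many intervals of length at most $1/(2C(\vartheta,\rho)^2)$. List all these intervals in increasing order as $B_k=(t_{k-1},t_k]$, $k\in\mathbb Z$, with $t_0=1$. Write $\rho_k$ and $C_k$ for the corresponding values of $\rho$ and $C(\vartheta,\rho)$. Then
\[
\rho_k\le\min(1,t_{k-1}/2),\qquad 2C_k^2|B_k|\le1 .
\]
Put $\varepsilon_k=\min\{\vartheta(B_k)^2/16,\ 2^{-|k|-3}/C_k\}$. Lemma~\ref{lem:cluster}(iii) implies $C_k\vartheta((0,\rho_k])\ge1$, so $\varepsilon_k\le2^{-|k|-3}\vartheta((0,\rho_k])$.

For each $k$ we will build finitely many clusters. Their internal pairs will contribute a measure $\sigma_k$ with
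\begin{equation}\label{eq:budget}
|\sigma_k|=\varepsilon_k,\qquad\sigma_k\le2^{-|k|-3}\,\vartheta|_{(0,\rho_k]} .
\end{equation}
In particular, $\sigma_k$ charges only bins $B_l$ with $l<k$ and $l\le0$. Define
\begin{equation}\label{eq:residual}
\vartheta_k=\Big(\vartheta-\sum_{l>k}\sigma_l\Big)\Big|_{B_k},\qquad
P_k^2=1-\sum_{l>k}\big(|\vartheta_l|+\varepsilon_l\big).
\end{equation}
These definitions are not circular. The measures $\vartheta_k=\vartheta|_{B_k}$ for $k\ge1$, and the numbers $P_k$ for $k\ge0$, are known from the start. We treat all $k\ge1$ first, and then $k=0,-1,-2,\dots$ in turn. When we reach $k$, we know $\vartheta_k$, $P_k$ and $P_{k-1}$.

Since $\sum_l2^{-|l|-3}<1/2$, we have $\vartheta_k\ge\frac12\vartheta|_{B_k}$. Rearranging~\eqref{eq:residual} gives
\[
\vartheta([0,t_{k-1}])-P_{k-1}^2=
\begin{cases}
\sum_{l\ge k}\varepsilon_l,&k\ge1,\\[2pt]
\varepsilon_k+\sum_{l>k}\sigma_l((0,t_{k-1}]),&k\le0.
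\end{cases}
\]
In both cases the term with index $l$ is at most $2^{-|l|-3}\vartheta((0,t_{k-1}])$. Therefore
\begin{equation}\label{eq:P}
\vartheta(\{0\})+\tfrac12\vartheta((0,t_{k-1}])\le P_{k-1}^2\le\vartheta([0,t_{k-1}]),
\end{equation}
and $P_{k-1}>0$ is well defined.

\paragraph{The clusters of one bin.}
If $\vartheta(B_k)=0$, then $P_k=P_{k-1}$ and we put $\sigma_k=0$. Otherwise
\[
P_k-P_{k-1}\ge\tfrac12(P_k^2-P_{k-1}^2)\ge\tfrac14\vartheta(B_k)\ge\sqrt{\varepsilon_k}>0 .
\]
By the intermediate value theorem, we can cut $[P_{k-1},P_k)$ into finitely many nonempty intervals $J_i=[p_i,p_i+|J_i|)$ with $\sum_i|J_i|^2=\varepsilon_k$. Then
\[
\sum_i2p_i|J_i|=P_k^2-P_{k-1}^2-\varepsilon_k=|\vartheta_k| .
\]
Cut $\vartheta_k$ from left to right into measures $\pi_i$ of mass $2p_i|J_i|$, splitting atoms where necessary. Let $[v_i-\delta_i,v_i]$ be the convex hull of $\supp\pi_i$. Choose a law $\tau_i$ on $[0,1]$ whose image under $s\mapsto v_i-\delta_is$ is $\pi_i/|\pi_i|$.

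Apply Lemma~\ref{lem:cluster} with $\rho_k$ and $\tau_i$, and rescale $[0,1)$ to $J_i$. We obtain $\psi_i:J_i\to H_i$ and $a_i\in H_i$. Let $\sigma_k$ be the image of Lebesgue measure on $\bigcup_iJ_i\times J_i$ under $(x,y)\mapsto\|\psi_i(x)-\psi_i(y)\|^2$. It satisfies~\eqref{eq:budget}, which completes step $k$.

\paragraph{Placing the clusters.}
Now let $i$ run over the intervals of all the bins, ordered from left to right. By~\eqref{eq:P}, these intervals partition $(P_*,1)$, where $P_*=\sqrt{\vartheta(\{0\})}$. If $i'<i$, then $v_{i'}\le v_i-\delta_i$. In the space $L^2(0,\infty)\oplus\bigoplus_i(H_i\oplus\mathbb R)$, define $\Phi=0$ on $[0,P_*]$. For $x$ in an interval $J_i$ belonging to bin $k$, define
\[
\Phi(x)=\tfrac1{\sqrt2}\one_{(0,v_i]}\ \oplus\ \big(\psi_i(x),\sqrt{v_i/2-\rho_k}\,\big),
\]
where the second part lies in the $i$th summand. If $x\in J_i$ and $y<p_i$, then $\|\Phi(x)-\Phi(y)\|^2=v_i$ by (i).

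Let $z_i=\sqrt2\,\one_{(v_i-\delta_i,v_i]}$. Then $\ip{z_i}{\Phi(x)}=\delta_i\one[x\ge p_i]$ and $\|a_i\|\|z_i\|\le C_k\sqrt{2\delta_i}\le1$. All the vectors $a_i$ and $z_i$ are mutually orthogonal. By Bessel's inequality, the quadratic form
\[
q(\xi)=\|\xi\|^2-\sum_i\ip{a_i}{\xi}\ip{z_i}{\xi}
\]
lies between $\frac12\|\xi\|^2$ and $\frac32\|\xi\|^2$. We use the Hilbert norm $\sqrt q$. For $x\in J_i$,
\[
q(\Phi(x)-\Phi(y))=
\begin{cases}
\|\psi_i(x)-\psi_i(y)\|^2,&y\in J_i,\\
v_i-\delta_i\ip{a_i}{\psi_i(x)},&y<p_i .
\end{cases}
\]
Pairs of the second kind, counted in both orders, have mass $2p_i|J_i|$. By (ii) they contribute exactly $\pi_i$. The law of the squared distance is therefore
\[
\vartheta(\{0\})\delta_0+\sum_k\vartheta_k+\sum_k\sigma_k=\vartheta ,
\]
where the equality is~\eqref{eq:residual}. Note that every cluster of bin $k$ is at distance at least $\sqrt{t_{k-1}}$ from all the others.

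If $\vartheta$ has bounded support, then all but finitely many clusters lie in any given ball around $0$. Each cluster is totally bounded, so the distribution has compact support. \qed

\section{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:second}}\label{app:sparse}

\subsection{Notations and Preliminaries}
Let $(r_n)$ be sparse. Put $r_0=1$, $L_n=\log(1/r_n)$ and $s_n^2=(r_n^2-r_{n+1}^2)/2$. Suppose that $\mu$ lives on $\ell_2$ and that $\theta_\mu$ is carried by the closed set $\{0\}\cup\{r_n:n\ge1\}\cup[1,\infty)$. Then every distance in $\supp\mu$ lies in this set.

By sparsity, $\|x-y\|<r_n$ is an equivalence relation on $\supp\mu$ for each $n\ge0$. It has countably many classes, all of positive mass, which we call the classes of level $n$. We regard classes of different levels as distinct. Let $u_n(x)$ be the class of $x$, and let $p_n(x)=\mu(u_n(x))$.

A class $A$ of level $0$ is isometric to its image under the tree embedding $x\mapsto\sum_{n\ge1}s_ne_{u_n(x)}$. An isometry between subsets of Hilbert spaces extends to an affine isometric embedding, after enlarging the target. So we can write each $x\in A$ as
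\[
x=o+X,\qquad X=\sum_{n\ge1}s_ne_{u_n(x)},\qquad\|X\|^2=r_1^2/2 ,
\]
where $o$ depends only on $A$, and the vectors $e_u$ with $u\subseteq A$ are orthonormal. Let $X_j$ be the sum of the first $j$ terms. For a vector $z$, put $N(x,z)^2=\sum_{n\ge1}\ip{e_{u_n(x)}}{z}^2/p_n(x)$. The inequalities of Bessel and Cauchy--Schwarz give
\begin{equation}\label{eq:tail}
\int_AN(x,z)^2\,d\mu(x)\le\|z\|^2,\qquad
|\ip{X-X_j}{z}|\le N(x,z)\,r_{j+1}\sqrt{p_{j+1}(x)} .
\end{equation}

We also use a consequence of the Borel--Cantelli lemma. For countably many real numbers $c_i$ and summable radii $R_i>0$,
\begin{equation}\label{eq:bc}
\inf_i|t-c_i|/R_i>0\qquad\text{for Lebesgue-almost every }t .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
If the series converges, the points $r_n$ form a ladder, and Theorem~\ref{thm:main} applies.

Conversely, let $\theta=\theta_\mu$. Since $m_0>0$, the measure $\mu$ has an atom $z$. Since $\theta'\ne0$, some class $A$ of level $0$ does not contain $z$. The image of $\mu|_A$ under $x\mapsto\|x-z\|$ is at most $\theta'/\mu(\{z\})$. Hence
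\[
f(x)=\|x-z\|^2=\mathrm{const}+2\ip{X}{o-z}
\]
has an absolutely continuous law on $A$.

Let $f_j(x)$ be the same expression with $X_j$ in place of $X$. It depends only on $u_j(x)$. Apply~\eqref{eq:bc} to the values of $f_j$ on the classes $u$ of level $j\ge1$, with radii $\mu(u)/j^2$. Together with~\eqref{eq:tail}, this shows that for almost every $x\in A$ there is $c>0$ such that, for all $j\ge1$,
\[
c\,p_j(x)/j^2\le|f(x)-f_j(x)|\le c^{-1}r_{j+1}\sqrt{p_{j+1}(x)} .
\]
Fix such an $x$, and put $\alpha_j=\log(1/p_j(x))\ge0$. Taking logarithms gives
\[
\alpha_{j+1}\le2\alpha_j-2L_{j+1}+O(\log(j+1)).
\]
Dividing by $2^{j+1}$ and summing over $j$ gives $\sum_n2^{-n}L_n<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}
Let $\kappa=1+\sqrt3$. Then $2<\kappa<3$ and $\kappa^2=2\kappa+2=4+2\sqrt3$.

\begin{proof}[Necessity]
Suppose that $\theta_\mu$ is not singular. Then there are distinct classes $A,A'$ of level $0$ such that $D=\|x-y\|^2$ has a nonsingular law on $A\times A'$. Write $x=o+X$, $y=o'+Y$ and $w=o-o'$. Then
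\[
D=\mathrm{const}+2\ip{X}{w}-2\ip{Y}{w}-2\ip{X}{Y}.
\]
Let $D_{jk}$ be the same expression with $X_j$ and $Y_k$. It depends only on $u_j(x)$ and $u_k(y)$, and
\[
D-D_{jk}=2\ip{X-X_j}{w-Y}-2\ip{Y-Y_k}{w+X_j}.
\]
By~\eqref{eq:tail} and Fubini's theorem, both $N(x,w-Y)$ and $\sum_jj^{-2}N(y,w+X_j)^2$ are finite for almost every pair. Apply~\eqref{eq:bc} to the values of $D_{jk}$ on the pairs of classes $(u,u')$, with radii $\mu(u)\mu(u')/(jk)^2$. Since the law of $D$ is not singular, there are a pair $(x,y)$ and $c>0$ such that, for all $j,k\ge1$,
\[
c\,\frac{p_j(x)p_k(y)}{(jk)^2}\le|D-D_{jk}|\le\frac jc\max\Big\{r_{j+1}\sqrt{p_{j+1}(x)},\ r_{k+1}\sqrt{p_{k+1}(y)}\Big\}.
\]
Put $\alpha_j=\log(1/p_j(x))$ and $\beta_k=\log(1/p_k(y))$. For a suitable constant $M>0$, every $(j,k)$ satisfies at least one of
\begin{align*}
\alpha_{j+1}&\le2(\alpha_j+\beta_k)-2L_{j+1}+M\log(j+k),\\
\beta_{k+1}&\le2(\alpha_j+\beta_k)-2L_{k+1}+M\log(j+k).
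\end{align*}

Start at $(j,k)=(1,1)$. At each step increase $j$ if the first inequality holds, and increase $k$ otherwise. At time $t=j+k$, put
\[
V_t=\max\{\kappa\alpha_j+2\beta_k,\ 2\alpha_j+\kappa\beta_k\}\ge0 .
\]
For $\alpha,\beta\ge0$, both $2\kappa(\alpha+\beta)+2\beta$ and $4(\alpha+\beta)+\kappa\beta$ are at most $\kappa(2\alpha+\kappa\beta)$. So if the step at time $t$ raises an index to $n(t)$, then
\[
V_{t+1}\le\kappa V_t-4L_{n(t)}+\kappa M\log t .
\]
Dividing by $\kappa^{t+1}$ and summing gives $\sum_t\kappa^{-t}L_{n(t)}<\infty$. Every $n\ge2$ equals $n(t)$ for some $t\le2n$. Hence $\sum_n\kappa^{-2n}L_n<\infty$.
\end{proof}

\begin{proof}[Sufficiency]
Put $\gamma_t=t+\lceil2L_{\lceil t/2\rceil}\rceil$. Then $\Gamma=\sum_{t\ge1}\kappa^{-t}\gamma_t$ is finite. Let $c_{-1}=c_0=0$, let $c_1=c_2$ be a large integer, and define
\[
c_{t+1}=2(c_t+c_{t-1})-\gamma_{t+1}\qquad(t\ge2).
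\]
The numbers $W_t=\kappa c_t+2c_{t-1}$ satisfy $W_{t+1}=\kappa W_t-\kappa\gamma_{t+1}$. Hence $\kappa^{-t}W_t\ge\kappa^{-2}W_2-\kappa\Gamma$. Since $\gamma_{t+1}\le\Gamma\kappa^{t+1}$, a large enough $c_1$ ensures $W_t\ge3\gamma_{t+1}$ for all $t\ge2$. By induction, $c_{t+1}-c_t\ge W_t/3-\gamma_{t+1}\ge0$. So $(c_t)$ is nondecreasing and tends to infinity.

Split the binary digits of a uniform $U\in[0,1]$ into consecutive blocks, where block $t$ has $c_t-c_{t-2}$ digits. Let $x$ be the sequence of odd blocks and $y$ the sequence of even blocks. They are independent, and $U=f(x)+g(y)$. Block $t$ contributes at most $2^{-(c_{t-1}+c_{t-2})}$ to $U$.

Let $\varphi(x)=\sum_ns_ne_{u_n(x)}$, where $u_n(x)$ now denotes the first $n$ blocks of $x$. There are $2^{c_t}$ possible values of $u_n(x)$, where $t=2n-1$. Giving $e_{u_n(x)}$ the coefficient $(\text{contribution of block }t)/s_n$ defines a vector $a$ with $f(x)=\ip{a}{\varphi(x)}$ and
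\[
\|a\|^2\le\frac{2^{c_1}}{s_1^2}+\sum_{t\ge3\text{ odd}}\frac{2^{-\gamma_t}}{s_{\lceil t/2\rceil}^2}<\infty ,
\]
because $s_n^2\ge3r_n^2/8$. In the same way, $g(y)=\ip{a'}{\varphi'(y)}$. Take the equal mixture of the laws of $(\varphi(x)+a,0,0)$ and $(0,\varphi'(y)+a',1)$. Distances within a component lie in $\{0\}\cup\{r_n:n\ge1\}$. The squared distance between the components is at least $1$ and equals $\mathrm{const}+2U$, so its law is absolutely continuous.
\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
We use the following representation theorem.

\begin{theorem}[Dovbysh and Sudakov~\cite{ds}; see also~\cite{panchenko}]\label{thm:ds}
Let $(R_{ij})_{i,j\ge1}$ be a random symmetric positive semidefinite array whose law is invariant under applying the same finite permutation to rows and columns. Then there is a random probability measure $\eta$ on $\ell_2\times[0,\infty)$ such that $R$ has the law of $(\ip{h_i}{h_j}+a_i\one[i=j])_{i,j}$, where, given $\eta$, the pairs $(h_i,a_i)$ are i.i.d.\ with law $\eta$.
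\end{theorem}

We first prove a uniform statement for a fixed number of intervals.

\begin{lemma}\label{lem:uniform}
For every integer $s\ge1$ there is $\omega_s'>0$ with the following property. Let $\nu$ be a probability measure on the ball of radius $s$ around $0$ in $\ell_2$, carried by the union of two sets of diameter at most $1$. Suppose that $\supp\theta_\nu\cap[0,2]$ is covered by $s$ intervals of length $\omega_s'$. Then $\theta_\nu(E)\ge1-2^{-s}$ for some Borel set $E$ of Lebesgue measure at most $2^{-s}$.
\end{lemma}
\begin{proof}
Suppose not, and take counterexamples $\nu_k$ whose covering intervals have lengths tending to $0$. The Gram arrays of i.i.d.\ samples from $\nu_k$ have uniformly bounded entries. Pass to a subsequence along which these arrays converge in law and each covering interval converges to a point. Apply Theorem~\ref{thm:ds} to the limit. For $i\ne j$, the limiting distances are
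\[
D_{ij}=\Delta\big((h_i,a_i),(h_j,a_j)\big),\qquad
\Delta\big((h,a),(h',a')\big)=\sqrt{\|h-h'\|^2+a+a'} .
\]
Let $\theta_\infty$ be the law of $D_{12}$, which is the weak limit of $\theta_{\nu_k}$. Three properties pass to the limit:
\begin{enumerate}
\item the set $\supp\theta_\infty\cap[0,2)$ is finite;
\item $\min(D_{12},D_{13},D_{23})\le1$ almost surely;
\item $D_{12}$ and $D_{34}$ are independent.
\end{enumerate}
By the third property, $\mathbb E[F(D_{12})\mid\eta]$ has variance $0$ for every bounded continuous $F$. So the conditional law of $D_{12}$ given $\eta$ is almost surely $\theta_\infty$. Fix a value of $\eta$ for which this holds, and for which the second property holds conditionally.

By continuity, $\Delta$ maps $\supp\eta\times\supp\eta$ into $\supp\theta_\infty$. Let $\zeta=(h,a)\in\supp\eta$. Applying the second property to three samples near $\zeta$ gives $\Delta(\zeta,\zeta)\le1$. By the first property, $\Delta$ is then constant on a neighborhood of $(\zeta,\zeta)$ in $\supp\eta\times\supp\eta$. If $\zeta'=(h',a')\in\supp\eta$ is close to $\zeta$, then $\Delta(\zeta',\zeta')=\Delta(\zeta,\zeta)$ gives $a'=a$, and $\Delta(\zeta,\zeta')=\Delta(\zeta,\zeta)$ gives $h'=h$. So $\supp\eta$ is discrete, hence countable, and $\theta_\infty$ is purely atomic.

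Choose a finite set of $\theta_\infty$-mass greater than $1-2^{-s}$, and an open neighborhood $E$ of it with Lebesgue measure at most $2^{-s}$. Weak convergence gives $\theta_{\nu_k}(E)>1-2^{-s}$ for large $k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Put $\omega_s=\omega_s'/s$, and let $\theta=\theta_\mu$ satisfy the hypothesis. Rescale $\mu$ by the factor $2/\varepsilon$. Then $\supp\theta\cap[0,2]$ is covered by $s$ intervals of length $\omega_s'$ for infinitely many $s$.

Cover $\mu$-almost all of $\ell_2$ by countably many balls of diameter $1$ and positive mass. For any two of them, $A$ and $A'$, let $\nu=\mu(\cdot\mid A\cup A')$. Since $\supp\theta_\nu\subseteq\supp\theta$, Lemma~\ref{lem:uniform} applies to $\nu$ for infinitely many $s$. The limit superior of the resulting sets $E$ is Lebesgue-null and has full $\theta_\nu$-measure. The union of these null sets over all pairs $A,A'$ carries $\theta$.
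\end{proof}

\end{document}
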